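# The Tightest Off-Policy Confidence Interval under Bounded Distributional Shift Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) for the value of a target policy in a discounted Markov decision process. The behavior policy is unknown and may depend on the whole history, and the only assumption is an upper bound on the marginalized importance weight. We show that any function $q$ gives a valid finite-sample CI, once its temporal-difference errors are passed backward along each episode and reflected at zero. No weight class is used and nothing has to be correctly specified. We then prove that these intervals cannot be improved. Suppose that the states have densities, that the assumed bound is not exactly attained, and that the target policy is deterministic or the data are separate transitions. At every such instance and every sample size, every valid CI must cover each point of the optimized reflected interval, and one procedure converges to that interval. We also find the exact optimum under a discriminator constraint. The optimal length is zero for deterministic dynamics, and relative to the horizon it is small when the data follow the target policy for long runs.

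## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged under other policies. In applications such as mobile health, the logging rule is seldom known, and a decision to deploy requires a reliable interval.

Point estimators for long horizons are built on the $q$-function or on the marginalized importance weight $\tau$ [15, 22]. Their guarantees combine two assumptions. *Coverage* bounds the distributional shift, typically by $\tau\le C$. *Realizability* places $q^\pi$ or $\tau$ in a given small class. Recent work needs only one realizable class [13, 23]. In the worst case, coverage does not suffice for efficient estimation even when $q^\pi$ is realizable [7, 9].

Interval methods inherit these assumptions. Stepwise importance sampling avoids realizability, but needs the behavior probabilities and degrades exponentially with the horizon [21]. Methods for unknown behavior policies rely on a correctly specified class [3, 6, 10, 13, 19].

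Zhou, Li, Zhu and Qu [25] identified a tradeoff in such intervals: a richer weight class lowers the bias and raises the uncertainty. They sought the tightest CI that is free of this tradeoff and valid under arbitrary data collection. Their proposal penalizes the weights with a discriminator and maximizes over all weights. Remark 4.1 shows that their deviation bound for this step fails when the temporal-difference error is random. Their question therefore remains, and we take it in its assumption-free form: *if only the size of the distributional shift is known, what is the tightest valid interval?*

Our contributions are as follows. First, we construct a CI that is valid under coverage alone, for any $q$ and any logging rule. The key step shows that importance weights can always be rearranged so that they decay no faster than the discount along a run of target actions.

Second, we prove that this CI is the tightest possible, instance by instance and with no loss of constants in the limit. Every point of the limiting interval is approached by values of MDPs that satisfy the coverage bound and cannot be distinguished from the truth. The standard error of our bound is also unavoidable.

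Third, for separate transitions we solve the same problem under a discriminator constraint. The optimum involves the raw temporal-difference error, so no valid method can remove its double-sampling bias.

Lastly, we bound the optimal length by the frequency with which the data leave the target policy. On the same MDP, trajectories can give a nearly exact normalized value while separate transitions give no information.

Several ingredients have precedents. Impossibility results without smoothness go back to [1, 18]. Instance-wise limits for regression appear in [2], and related bounds for treatment effects in [12]. Hiding labels in a large state space is the device behind the worst-case examples of [7, 9]. Optimizing over bounded weights is standard in sensitivity analysis [5], including for MDPs with memoryless confounding [11]. For one transition, our dual is a familiar penalized linear program [4, 16]. The backward recursion combines Lindley's recursion [14] with tree-backup traces [17] and resembles the upgoing return of [24]. To our knowledge, its validity as a bound and the optimality results are new.

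Section 2 fixes the model. Section 3 constructs the CI, and Section 4 states its optimality. Section 5 describes computation, Section 6 studies length and robustness, and Section 7 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space $\mathcal S$ is standard Borel, the action space $\mathcal A$ is finite, and $x=(s,a)$. We fix a bounded reward $r(x)$, a discount $\gamma\in(0,1)$, a known initial law $\nu$ and a target policy $\pi$. The transition kernel $K$ is unknown. All functions are measurable, $\|\cdot\|$ is the total variation norm, and $[y]_\pm=\max(\pm y,0)$. For bounded $f$, put

$$
f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad \nu^\pi(f)=\int f(s,\pi)\,\nu(ds),\qquad K^\pi f(x)=\int f(s',\pi)\,K(ds'|x).
$$

The map $\Psi(Q)=\nu^\pi+\gamma QK^\pi$ on finite measures is monotone and is a $\gamma$-contraction. Let $D$ be its fixed point. The normalized visitation is $d^\pi=(1-\gamma)D$, and the value is $J=J(K)=D(r)$.

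The data are $n$ *episodes*. Each is a list $Z=(s_t,a_t,s_t')_{t=1}^T$ together with its rewards. An episode may be a trajectory, a single transition, or several trajectory fragments. As in [25], we require of its law $P$ only that

$$
\mathrm{Law}(s'_t\mid \text{first } t-1\text{ transitions},\,x_t)=K(\cdot|x_t). \tag{1}
$$

Let $M=\sum_t\mathrm{Law}(x_t)$ and $\mu=M/T$. The coverage condition is

$$
d^\pi\le C\mu,\qquad\text{equivalently}\qquad D\le cM,\quad c=\frac{C}{(1-\gamma)T}. \tag{2}
$$

Let $\mathcal M_C$ be the set of pairs $(K,P)$ that satisfy (1) and (2).

**Definition 2.1.** A closed interval $I_n$ computed from $n$ episodes is *honest* at level $1-\alpha$ if $P^n\{J(K)\in I_n\}\ge1-\alpha$ for all $(K,P)\in\mathcal M_C$.

### 2.2 Marginalized Importance Sampling and Balanced Weights

For bounded $q$, the temporal-difference error is $\delta_t(q)=r(x_t)+\gamma q(s'_t,\pi)-q(x_t)$. For a bounded vector $W=W(Z)\in[0,\infty)^T$, define the measure $O(W)$ by $O(W)(f)=\mathbb E\sum_tW_tf(x_t)$.

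Call $W$ *balanced* if

$$
\mathbb E\sum_tW_t\{f(x_t)-\gamma f(s_t',\pi)\}=\nu^\pi(f)\quad\text{for all bounded } f. \tag{3}
$$

The *value* of a balanced $W$ is $O(W)(r)$. For every bounded $q$,

$$
O(W)(r)=\nu^\pi(q)+\mathbb E\sum_tW_t\delta_t(q). \tag{4}
$$

Call $W$ *adapted* if each $W_t$ depends only on $x_t$ and the first $t-1$ transitions. By (1), an adapted $W$ with $O(W)=D$ is balanced and has value $J$. The usual example is $W_t=\tau(x_t)/\{(1-\gamma)T\}$, where $\tau=d^\pi/\mu$. Balanced weights that look into the future can have other values.

## 3 Off-Policy Confidence Interval Estimation

### 3.1 Evaluation Bias Quantification

Define the *links*

$$
m_t=\pi(a_t|s_t)\,1\{s_t=s'_{t-1}\}\quad(2\le t\le T),\qquad m_1=m_{T+1}=0 .
$$

With $w_0=0$, let

$$
\mathcal B_C(Z)=\{w\in\mathbb R^T:\ \gamma m_tw_{t-1}\le w_t\le c\ \text{ for all }t\}.
$$

Thus weight that enters a run of target actions cannot be discarded until the run ends. The usual importance weights need not have this property, but they can be rearranged to have it.

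**Lemma 3.1 (Rearranged weights).** If $(K,P)\in\mathcal M_C$, there is an adapted $W\in\mathcal B_C(Z)$ with $O(W)=D$.

Linear functions can be minimized over $\mathcal B_C(Z)$ in one backward pass. Set $h_{T+1}=0$ and

$$
h_t=[\delta_t(q)+\gamma m_{t+1}h_{t+1}]_+,\qquad g_t=[\delta_t(q)+\gamma m_{t+1}h_{t+1}]_- . \tag{5}
$$

Here $h_t$ is a surplus carried backward along the run, and $g_t$ is the deficit that the surplus fails to cancel.

**Lemma 3.2 (Reflection).** We have $\min_{w\in\mathcal B_C(Z)}\sum_tw_t\delta_t(q)=-c\sum_tg_t$. A minimizer takes $w_t=c$ if $g_t>0$, and $w_t=\gamma m_tw_{t-1}$ otherwise.

Define the lower and upper *certificates*

$$
\ell_q(Z)=\nu^\pi(q)-c\sum_tg_t,\qquad \bar\ell_q(Z)=\nu^\pi(q)+c\sum_t\bar g_t,
$$

where $\bar g_t$ is given by (5) with $-\delta_t(q)$ in place of $\delta_t(q)$. For any episode law $P$, whether or not it satisfies (1), let

$$
\Theta_C(P)=\{O(W)(r):\ W\text{ balanced},\ W\in\mathcal B_C(Z)\text{ a.s.}\}.
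$$

The weights in this definition need not be adapted.

**Theorem 3.1 (Value interval).** If $\Theta_C(P)$ is nonempty, it equals $[J^-,J^+]$, where

$$
J^-=\sup_q\mathbb E\,\ell_q,\qquad J^+=\inf_q\mathbb E\,\bar\ell_q ,
$$

and $q$ ranges over all bounded functions. If $(K,P)\in\mathcal M_C$, then $J(K)\in\Theta_C(P)$.

A poor choice of $q$ therefore lengthens the interval but never invalidates it.

### 3.2 Statistical Uncertainty Quantification

In this subsection the episodes $Z_1,Z_2,\dots$ may be arbitrarily dependent. Let $P_j$ be the law of $Z_j$ given the earlier episodes, and suppose each $P_j$ satisfies (1). Since (1) is linear in the law, so does $\bar P_n=n^{-1}\sum_{j\le n}P_j$.

Fix a countable *dictionary* of triples $(q_k,b_k,\eta_k)$ with $\eta_k>0$ and $\eta_k\sup|\ell_{q_k}-b_k|\le1/2$. Fix levels $\alpha_k>0$ with $\sum_k\alpha_k\le\alpha/2$, and put

$$
L_n=\sup_k\Big\{\frac1n\sum_{j=1}^n\big[\ell_{q_k}(Z_j)-\eta_k\{\ell_{q_k}(Z_j)-b_k\}^2\big]-\frac{\log(1/\alpha_k)}{\eta_kn}\Big\}. \tag{6}
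$$

Define $-U_n$ in the same way from the functions $-\bar\ell_q$.

A dictionary is *universal* if it contains $(q,0,\eta)$ for all sufficiently small rational $\eta$, for each rational-valued simple function $q$ on a fixed countable generating algebra.

**Theorem 3.2 (Reflected CI).**

(a) With probability at least $1-\alpha$, we have $\Theta_C(\bar P_n)\subseteq[L_n,U_n]$ for all $n$. On this event, $J\in[L_n,U_n]$ at every $n$ for which $\bar P_n$ satisfies (2). In particular, $[L_n,U_n]$ is honest.

(b) If the episodes are i.i.d. with law $P$, $\Theta_C(P)\ne\emptyset$, and the dictionaries are universal, then almost surely $\liminf L_n\ge J^-$ and $\limsup U_n\le J^+$.

## 4 The Limit of Tradeoff-Free Estimation

### 4.1 The Tightest Interval

The *pattern* of an episode consists of its actions and the set of times with $s_t=s'_{t-1}$. Its *nodes* are the entries $s_t$ and $s_t'$, with $s_t$ and $s'_{t-1}$ counted once at those times.

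**Definition 4.1.** An episode law is *regular* if both of the following hold.

1. For some atomless probability $\Lambda$ on $\mathcal S$, the nodes have a joint density with respect to the product of copies of $\Lambda$, conditionally on the pattern.
2. Almost surely, $m_t\in\{0,1\}$ for all $t$.

The first condition holds on $\mathbb R^d$ when transitions and restarts have conditional Lebesgue densities. The second holds for every deterministic $\pi$, and for every $\pi$ when $T=1$.

Under a regular law no state is visited twice, so the data cannot rule out that a state already determines its own future. The next theorem uses this to turn weights that look into the future into the true weights of another MDP.

**Theorem 4.1 (Indistinguishability).** Let $P$ be regular, and let $\theta\in\Theta_{C'}(P)$ for some $C'<C$. For every $n$ and $\varepsilon>0$ there are $(K_1,P_1),\dots,(K_k,P_k)\in\mathcal M_C$ such that

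$$
\max_i|J(K_i)-\theta|\le\varepsilon,\qquad \Big\|\frac1k\sum_iP_i^n-P^n\Big\|\le\varepsilon .
$$

These MDPs have the given $r$ and $\nu$, and their kernels have bounded densities. On a Polish state space the kernels can also be taken continuous in $s$. Assuming continuous dynamics, as in the smooth MDPs of [25], therefore does not help.

**Theorem 4.2 (Tightest CI).** Let $(K,P)\in\mathcal M_{C'}$ for some $C'<C$, with $P$ regular. For every $n$, every honest interval satisfies

$$
P^n(\theta\in I_n)\ge1-\alpha\qquad\text{for every }\theta\in[J^-,J^+].
$$

Hence $P^n\{[J^-,J^+]\subseteq I_n\}\ge1-2\alpha$ and $\mathbb E|I_n|\ge(1-\alpha)(J^+-J^-)$. The honest interval $[L_n,U_n]$ with universal dictionaries satisfies $\limsup_n(U_n-L_n)\le J^+-J^-$ almost surely.

### 4.2 The Uncertainty Term

Let $\sigma_q^2=\mathrm{Var}(\ell_q)$, and let $R_q>0$ bound $\sup\ell_q-\inf\ell_q$.

**Theorem 4.3.** Under the conditions of Theorem 4.2, every honest interval satisfies

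$$
P^n\Big(\inf I_n\le\sup_q\Big\{\mathbb E\ell_q-\min\Big(\frac{\sigma_q}{\sqrt n},\frac{\sigma_q^2}{R_q}\Big)\Big\}\Big)\ge\frac{(1-\alpha)^2}{e}.
$$

For comparison, take a dictionary entry with $b=\mathbb E\ell_q$ and $\eta=\min\{1/(2R_q),\sqrt{\kappa/n}/\sigma_q\}$, where $\kappa=\log(1/\alpha_k)$. Its term in (6) has mean at least

$$
\mathbb E\ell_q-2\sigma_q\sqrt{\kappa/n}-2R_q\kappa/n .
$$

So the uncertainty term in (6) is also necessary, up to constants, a term of order $R_q/n$, and the cost of finding a good dictionary entry.

### 4.3 Discriminator Constraints

Let $T=1$, and let $\mathbb G$ be convex and Lipschitz on $[0,C]$. This includes the discriminators of [25]. Consider the submodel of $\mathcal M_C$ in which $\mathbb E_\mu\mathbb G(\tau)\le\xi$. For $\lambda>0$, put

$$
\mathbb G^*(y)=\max_{0\le w\le C}\{wy-\mathbb G(w)\},\qquad
\ell^{\pm}_{q,\lambda}=\nu^\pi(q)\pm\frac{\lambda}{1-\gamma}\Big\{\xi+\mathbb G^*\Big(\pm\frac{\delta_1(q)}{\lambda}\Big)\Big\}.
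$$

**Theorem 4.4.** Suppose $(K,P)$ satisfies (1), $P$ is regular, $\|\tau\|_\infty<C$ and $\mathbb E_\mu\mathbb G(\tau)<\xi$. Then the conclusions of Theorem 4.2 hold for intervals that are honest over the submodel, with

$$
J^-=\sup_{q,\lambda}\mathbb E\ell^-_{q,\lambda},\qquad J^+=\inf_{q,\lambda}\mathbb E\ell^+_{q,\lambda},
$$

and with (6) built from these certificates at rational $\lambda$.

For $\mathbb G(w)=(w-1)^2$, when the constraint $0\le w\le C$ is inactive, optimizing over $\lambda$ gives the endpoints

$$
\nu^\pi(q)+\frac{\mathbb E\delta_1(q)\pm\sqrt{\xi\,\mathbb E\delta_1(q)^2}}{1-\gamma}.
$$

The second moment here includes the transition noise.

**Remark 4.1.** Theorem 4.2 of [25] asserts an $O(n^{-1/2})$ bound on the penalized empirical Bellman error of $q^\pi$, maximized over an arbitrary weight class. Take i.i.d. transitions with distinct states, and all $[0,C]$-valued weights with $C>1$. For fixed $\lambda$, the maximum converges to $\lambda(1-\gamma)^{-1}\mathbb E\,\mathbb G^*(\delta_1(q^\pi)/\lambda)$. Their discriminators have $\mathbb G(1)=\mathbb G'(1)=0$, so $\mathbb G^*(y)>y$ for $y\ne0$. The limit is thus positive unless $\delta_1(q^\pi)=0$ almost surely. The supermartingale in their Lemma 4.1 controls the opposite tail.

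## 5 Optimization Algorithm

By Lemma 3.2, $\ell_q$ is concave in $q$. For linear $q$, maximizing its sample mean is a linear program. For a general differentiable model $q_\vartheta$, one can proceed as follows.

1. Draw a training episode and compute $g_t$ by the backward pass (5).
2. Compute the minimizer $w$ of Lemma 3.2 by a forward pass.
3. Move $\vartheta$ along $\nu^\pi(\nabla q_\vartheta)+\sum_tw_t\{\gamma\nabla q_\vartheta(s'_t,\pi)-\nabla q_\vartheta(x_t)\}$, and repeat.
4. Choose $b$ and $\eta$ on the training episodes. Evaluate (6) on the later episodes with this single triple.

Theorem 3.2(a) applies conditionally on the training episodes. The interval involves no complexity of any function class, and it is valid whether or not the optimization converges.

## 6 Theoretical Properties

### 6.1 Length of the Tightest Interval

Let $q^\pi$ be the true $q$-function. Define the noise level and the fraction of broken links by

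$$
\sigma^2=\frac1T\,\mathbb E\sum_t\delta_t(q^\pi)^2,\qquad \beta=\frac1T\,\mathbb E\sum_t(1-m_{t+1}).
$$

**Theorem 6.1.** For every $(K,P)\in\mathcal M_C$ and $\theta\in\Theta_C(P)$,

$$
(1-\gamma)|\theta-J|\le\sigma\sqrt{2C(1-\gamma+C\beta)} .
$$

For deterministic dynamics $\sigma=0$, so the CI shrinks to $J$. For bounded $\sigma$ and $C$, the normalized length is small whenever $1-\gamma$ and $\beta$ are small. The runs may be much shorter than the horizon.

**Example 6.1.** Let $\mathcal S=[0,1]$ with one action and $r(s)=1\{s>1/2\}$. Let $\nu$, every $K(\cdot|s)$ and the law of $s_1$ be uniform, and take $C=4$.

For $T=1$, let $(1-\gamma)W$ equal $2(1-\gamma)$ on $\{s>1/2,\,s'\le1/2\}$, equal $2(1+\gamma)$ on $\{s\le1/2,\,s'\le1/2\}$, and vanish elsewhere. This $W$ is balanced and has value $1/2$. By symmetry, $(1-\gamma)\Theta_C(P)$ contains $[(1-\gamma)/2,(1+\gamma)/2]$, which is the range known without any data. No number of separate transitions improves on it.

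For trajectories of length $T$, we have $\sigma\le1/2$ and $\beta=1/T$. The normalized half-length is then at most $\sqrt{2(1-\gamma+4/T)}$.

### 6.2 Robustness to Unobserved Confounding

Suppose the full state has a hidden component with arbitrary dynamics, on which the behavior policy may depend but $\pi$ and $r$ do not. Suppose (1) and (2) hold for the full state, and that links are recorded only at true continuations.

Functions of the observed state are particular choices of $q$, so $[L_n,U_n]$ still covers $J$. This model contains $\mathcal M_C$, so the lower bound of Theorem 4.2 also persists. At regular instances, assuming that there is no confounding does not shorten the limiting honest interval.

## 7 Discussion

We have determined what a coverage bound alone can certify about a policy value. At the instances of Theorem 4.2, any interval that is shorter than $[J^-,J^+]$ in the limit relies on a further assumption.

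The results have several limitations. The constant $C$ must be supplied by the user. Validity is general, but optimality is proved only for i.i.d. episodes with a regular law, so randomized target policies on linked trajectories remain open. The lower bound allows history-dependent logging and an unknown law for the start of an episode, and knowledge of either could shorten the interval. Finally, we give no rate for learning the best $q$, and we report no experiments.

## References

1. Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
2. Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.
3. Dai, B., Nachum, O., Chow, Y., Li, L., Szepesvári, C. and Schuurmans, D. (2020). CoinDICE: Off-policy confidence interval estimation. *NeurIPS*.
4. Desai, V., Farias, V. and Moallemi, C. (2012). Approximate dynamic programming via a smoothed linear program. *Oper. Res.* 60.
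5. Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118.
6. Feng, Y., Tang, Z., Zhang, N. and Liu, Q. (2021). Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. arXiv:2103.05741.
7. Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
8. Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
9. Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
10. Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
11. Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. arXiv:2002.04518.
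12. Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
13. Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
14. Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48.
15. Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
16. Nachum, O. and Dai, B. (2020). Reinforcement learning via Fenchel–Rockafellar duality. arXiv:2001.01866.
17. Precup, D., Sutton, R. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
18. Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
19. Shi, C., Zhang, S., Lu, W. and Song, R. (2020). Statistical inference of the value function for reinforcement learning in infinite horizon settings. arXiv:2001.04515.
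20. Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
21. Thomas, P., Theocharous, G. and Ghavamzadeh, M. (2015). High-confidence off-policy evaluation. *AAAI*.
22. Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
23. van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
24. Vinyals, O. et al. (2019). Grandmaster level in StarCraft II using multi-agent reinforcement learning. *Nature* 575.
25. Zhou, W., Li, Y., Zhu, R. and Qu, A. (2023). Distributional shift-aware off-policy interval estimation: A unified error quantification framework. arXiv:2309.13278.

## Appendix: Technical Proofs

We use Sion's theorem [20] in the following form. Let $\mathcal X$ be compact and convex and $\mathcal Y$ convex, in topological vector spaces. If $F$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

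### A.1 Proof of Lemma 3.1

For $f\ge0$ and $t\ge 2$, we have $m_tf(x_t)\le f(s'_{t-1},\pi)$. By (1), every bounded adapted $X\ge0$ therefore satisfies

$$
\mathbb E\sum_tm_tX_{t-1}f(x_t)\le\mathbb E\sum_tX_tf(s'_t,\pi)=O(X)(K^\pi f). \tag{7}
$$

Call $W$ *admissible* if it is adapted, lies in $\mathcal B_C(Z)$, and satisfies $O(W)\le\Psi(O(W))$. The zero vector is admissible. If $W$ is admissible, iterating the monotone contraction $\Psi$ gives $\Psi(O(W))\le D\le cM$. Hence

$$
0\le\Psi(O(W))-O(W)\le O(c-W).
$$

Let $\rho(x)\in[0,1]$ be the density of the middle measure with respect to the last one. Define, recursively in $t$,

$$
V_t=W_t+\rho(x_t)(c-W_t),\qquad W'_t=\max\{V_t,\gamma m_tW'_{t-1}\}.
$$

Then $O(V)=\Psi(O(W))$. The vector $W'$ is adapted, lies in $\mathcal B_C(Z)$, and satisfies $W'\ge V\ge W$. Since $V_t\ge\gamma m_tW_{t-1}$,

$$
W'_t-V_t\le\gamma m_t(W'_{t-1}-W_{t-1}).
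$$

Applying (7) with $X=W'-W$ gives

$$
\Psi(O(W))\le O(W')\le\Psi(O(W))+\gamma\,O(W'-W)K^\pi=\Psi(O(W')).
$$

So $W'$ is admissible. Starting from zero, we obtain an increasing sequence $W^k$ of admissible vectors with $\Psi^k(0)\le O(W^k)\le D$. Its pointwise limit is adapted and lies in $\mathcal B_C(Z)$. By monotone convergence, the limit has $O(W)=D$. ∎

### A.2 Proof of Lemma 3.2

By (5), $\delta_t=h_t-g_t-\gamma m_{t+1}h_{t+1}$. For $w\in\mathcal B_C(Z)$, it follows that

$$
\sum_tw_t\delta_t=\sum_t(w_t-\gamma m_tw_{t-1})h_t-\sum_tw_tg_t\ge-c\sum_tg_t .
$$

The stated $w$ is feasible. It gives equality because $h_tg_t=0$. ∎

### A.3 Proof of Theorem 3.1

The set $\mathcal W=\{W\in L^2(P)^T:W\in\mathcal B_C(Z)\text{ a.s.}\}$ is convex, closed and bounded, hence weakly compact. Apply Sion's theorem to

$$
F(W,q)=\nu^\pi(q)+\mathbb E\sum_tW_t\delta_t(q),
$$

with the supremum norm on $q$. By (3), $\sup_qF$ equals $O(W)(r)$ if $W$ is balanced, and $+\infty$ otherwise. By Lemma 3.2, $\min_WF=\mathbb E\ell_q$. Thus $\min\Theta_C(P)=J^-$. Replacing $(r,q)$ by $(-r,-q)$ gives $\max\Theta_C(P)=J^+$, and $\Theta_C(P)$ is convex.

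If $(K,P)\in\mathcal M_C$, the weights of Lemma 3.1 are balanced and have value $J$. ∎

### A.4 Proof of Theorem 3.2

(a) We use a standard supermartingale argument; see [8]. Fix $k$, write $\eta=\eta_k$, and let $Y_j=\ell_{q_k}(Z_j)-b_k$, with conditional mean $\bar Y_j$ given the past. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process

$$
\exp\sum_{j\le n}(\eta Y_j-\eta^2Y_j^2-\eta\bar Y_j)
$$

is a nonnegative supermartingale. By Ville's inequality, it stays below $1/\alpha_k$ with probability at least $1-\alpha_k$. On that event, the $k$th term of (6) is at most $\mathbb E_{\bar P_n}\ell_{q_k}$ for every $n$. Take a union bound over $k$ and the two endpoints, and apply Theorem 3.1 to $\bar P_n$.

(b) Lemma 3.2 gives

$$
|\ell_q-\ell_{q'}|\le\nu^\pi(|q-q'|)+c\sum_t|\delta_t(q)-\delta_t(q')| .
$$

So $q\mapsto\mathbb E\ell_q$ is continuous in $L^1$ of a finite measure, and the rational simple functions are dense in that space. For each dictionary entry $(q,0,\eta)$, the strong law gives $\liminf L_n\ge\mathbb E\ell_q-\eta\,\mathbb E\ell_q^2$. Let $\eta\to0$ and take the supremum over $q$. The argument for $U_n$ is the same. ∎

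### A.5 Proof of Theorem 4.1

Let $W\in\mathcal B_{C'}(Z)$ be balanced with value $\theta$, and put $c'=C'/\{(1-\gamma)T\}$. Define the measure

$$
H(B)=\nu(B)+\gamma\,\mathbb E\sum_tW_t1\{s'_t\in B\}.
$$

Balance says that $O(W)(ds,a)=H(ds)\pi(a|s)$. In particular, $\nu\le H\ll\Lambda$.

**Step 1: A finite flow network.** Take a partition $\Pi$ from a refining sequence of finite partitions that generates the Borel sets. Arrange that the support of $\pi(\cdot|s)$ is a constant set $A_B$ on each cell $B$. Ignore $\Lambda$-null cells, and write $\Lambda_B=\Lambda(\cdot|B)$. Let $\bar\pi(\cdot|B)$ be the $H$-average of $\pi$ over $B$, or its $\Lambda$-average if $H(B)=0$. Its support is $A_B$.

The *type* $\omega$ of an episode is its pattern together with the cells of its nodes. Keep the types with probability $p(\omega)>0$, and regard nodes of different types as different objects. By regularity, $m_t$ is almost surely a function of the type. Moreover, $m_t=1$ forces $A_B=\{a_t\}$ for the cell $B$ of $s_t$.

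The averages $w_t(\omega)=\mathbb E[W_t|\omega]$ satisfy $\gamma m_tw_{t-1}\le w_t\le c'$ and

$$
\sum_{(\omega,t):\ s_t\in B,\ a_t=a}p(\omega)w_t(\omega)=\bar\pi(a|B)H(B). \tag{8}
$$

In particular, $w_t=0$ when $a_t\notin A_B$. We distinguish two kinds of node.

* The start node $v$ of transition $t$ in type $\omega$ is an *entry* if $a_t\in A_B$, where $B$ is its cell. Its demand is $e_v=p(\omega)(w_t-\gamma m_tw_{t-1})$.
* The end node $v$ of transition $t$ is an *exit* if $m_{t+1}=0$. Its supply is $e_v=\gamma p(\omega)w_t$.

Each cell also gets an extra exit $o_B$ with supply $\nu(B)$. No node is both an entry and an exit, and every end node is one of the two.

Let $F_B$ be the total supply in $B$. We claim that for each $a\in A_B$,

$$
\text{the entries in }B\text{ with action }a\text{ have total demand }\bar\pi(a|B)F_B. \tag{9}
$$

If $|A_B|>1$, no node in $B$ has $m_t=1$. Then $F_B=H(B)$, and (9) is (8). If $|A_B|=1$, subtract $\sum\gamma p(\omega)m_tw_{t-1}$, summed over the entries in $B$, from both sides of (8).

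**Step 2: An MDP on labels.** A *junction* in $B$ is a set $u=\{o\}\cup\{v_a:a\in A_B\}$. Here $o$ is an exit in $B$ with positive supply, and $v_a$ is an entry in $B$ with action $a$ and positive demand. Give the junction the flow

$$
F(u)=e_o\prod_{a\in A_B}\frac{e_{v_a}}{\bar\pi(a|B)F_B}.
$$

For an exit or entry $v$ with $e_v>0$, let $Q_v$ be the law proportional to $F(u)1\{v\in u\}$. By (9),

$$
e_oQ_o(u)=F(u),\qquad e_{v_a}Q_{v_a}(u)=\bar\pi(a|B)F(u). \tag{10}
$$

For every other node $v$, let $Q_v$ be the point mass at the singleton $\{v\}$. The junctions and these singletons are the *labels*.

For each action, a label contains at most one node that starts a transition with that action. Indeed, its entries have distinct actions in $A_B$, and the action of its exit, if any, lies outside $A_B$. We can therefore define a kernel $\bar K$ on labels as follows. If $u$ contains the start node of a transition with action $a$ and end node $v'$, set $\bar K(\cdot|u,a)=Q_{v'}$. Otherwise define it arbitrarily. The initial law is $\bar\nu=\sum_B\nu(B)Q_{o_B}$.

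To log an episode, draw $\omega\sim p$, and then draw the label of each node $v$ independently from $Q_v$. Given $\omega$ and all earlier labels, the next label has law $\bar K(\cdot|u,a)$. So (1) holds.

If $u$ contains the start node $v$ of a transition $(\omega,t)$ with action $a$, put

$$
\bar M(u,a)=p(\omega)Q_v(u),\qquad \bar D(u,a)=w_t(\omega)\bar M(u,a). \tag{11}
$$

Set both to zero otherwise. Then $\bar M$ is the logging measure, and $\bar D\le c'\bar M$.

We claim that $\bar D$ is the discounted occupancy of $\bar\pi$. It suffices to show $\bar D(u,a)=\bar\pi(a|B)\,\mathrm{In}(u)$, where the inflow is

$$
\mathrm{In}(u)=\bar\nu(u)+\gamma(\bar D\bar K)(u)=\bar\nu(u)+\sum_{(\omega,t)}\gamma p(\omega)w_t(\omega)Q_{v'(\omega,t)}(u)
$$

and $v'(\omega,t)$ is the end node of transition $(\omega,t)$. For $a\notin A_B$ both sides vanish. For $a\in A_B$ there are three cases.

* If $u$ is a junction, its exit contributes $F(u)$ to the inflow. Its entry $v_a$, which starts $(\omega,t)$, contributes $\gamma p(\omega)m_tw_{t-1}Q_{v_a}(u)$. Such a term is nonzero only when $A_B=\{a\}$. By (10),
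$$\bar\pi(a|B)\,\mathrm{In}(u)=\{e_{v_a}+\gamma p(\omega)m_tw_{t-1}\}Q_{v_a}(u)=\bar D(u,a).$$
* If $u$ is a singleton entry, its demand is zero, so $\mathrm{In}(u)=\gamma p(\omega)m_tw_{t-1}=p(\omega)w_t$. Either $m_t=1$ and $A_B=\{a_t\}$, or both sides vanish.
* Any other singleton has zero inflow and zero $\bar D$.

This proves the claim.

**Step 3: Hiding the labels.** Cut each cell that has labels into $N$ pieces of equal $\Lambda$-measure. Choose integers $N_u$ that sum to $N$ over the labels of the cell. Require $N_u\to\infty$, and also $N_u/N\to\bar\nu(u)/\nu(B)$ when $\nu(B)>0$. Assign $N_u$ pieces to label $u$ by a uniformly random permutation, independently across cells.

Let $S_u$ be the union of these pieces and $\Lambda_u=\Lambda(\cdot|S_u)$. The mean of $\Lambda_u$ over assignments is $\Lambda_B$. Define

$$
K'(\cdot|s,a)=\sum_{u'}\bar K(u'|u,a)\Lambda_{u'}\qquad(s\in S_u),
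$$

and let $K'=\Lambda$ at all other states.

Log labels as in Step 2, and replace each label $u$ by an independent draw from $\Lambda_u$. The resulting law $P^0$ satisfies (1) for $K'$. Let $M^0,D^0,\nu^0$ be the images of $\bar M,\bar D,\bar\nu$ under this replacement. Then $M^0$ is the logging measure of $P^0$, the measure $D^0$ is the occupancy of $(\nu^0,\bar\pi,K')$, and $D^0\le c'M^0$.

Write $o(1)$ for a quantity that vanishes when first $N\to\infty$ and then $\Pi$ is refined. Let $P^\Pi$ draw $\omega\sim p$ and then draw each node independently from its $\Lambda_B$. Let $\nu^\Pi=\sum_B\nu(B)\Lambda_B$ and $H^\Pi=\sum_BH(B)\Lambda_B$. Martingale convergence of densities shows that $\|P^\Pi-P\|$, $\|\nu^\Pi-\nu\|$ and $\|H^\Pi-H\|$ are all $o(1)$.

*The data are indistinguishable.* Condition on the types and labels of the at most $2nT$ nodes in $n$ episodes. Each node picks one of the $N_u$ slots of its label, and the permutation maps slots to pieces. Two nodes pick the same slot with probability at most $(2nT)^2/\min_uN_u$. Otherwise, the pieces in each cell form a uniform sample without replacement. Under $P^\Pi$ they form a uniform sample with replacement, and the two samples differ by $o(1)$. Hence the mean of $(P^0)^n$ over assignments is within $o(1)$ of $P^n$.

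*The occupancy and value are nearly correct.* Let $D'$ be the occupancy of $(\nu,\pi,K')$, and let $\Psi'$ be the corresponding map. By contraction,

$$
(1-\gamma)\|D'-D^0\|\le\|\Psi'(D^0)-D^0\|\le\|\nu-\nu^0\|+\int\|\pi-\bar\pi\|\,dD^0 .
$$

The choice of $N_u$ gives $\|\nu^0-\nu^\Pi\|\to0$, so the first term is $o(1)$. The second has mean $\int\|\pi-\bar\pi\|\,dH^\Pi$ over assignments. This is $o(1)$, because $\bar\pi\to\pi$ in $L^1(H)$.

Let $\bar r(\cdot,a)$ be the cellwise $\Lambda$-average of $r(\cdot,a)$. By (8) and (11), $D^0(\bar r)=O(W)(\bar r)=\theta+o(1)$. The mean of $D^0(|r-\bar r|)$ is at most $\int\max_a|r-\bar r|\,dH^\Pi=o(1)$. Therefore both $\|D'-D^0\|$ and $|J(K')-\theta|$ have mean $o(1)$.

**Step 4: Restoring exact coverage.** Fix $0<\zeta\le\min\{\varepsilon/(4n),\,1-c'/c\}$. Keep only the assignments with $\|D'-D^0\|<c\zeta$ and $|J(K')-\theta|<\varepsilon$. By Markov's inequality, they have probability $1-o(1)$.

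For such an assignment, the excess $\Xi=[D'-c'M^0]_+$ has mass less than $c\zeta$. If $\Xi=0$, let $P'=P^0$. Otherwise, let $P'$ follow $P^0$ with probability $1-\zeta$, and with probability $\zeta$ log a trajectory of $\pi$ started from $\Xi/\|\Xi\|$. Then $P'$ satisfies (1), and its logging measure $M'$ obeys

$$
cM'\ge c'M^0+\Xi\ge D'.
$$

Thus $(K',P')\in\mathcal M_C$, and $\|(P')^n-(P^0)^n\|\le2n\zeta\le\varepsilon/2$. For fine $\Pi$ and large $N$, the retained assignments form the required family. ∎

To obtain continuous kernels, replace the indicators of the sets $S_u$ and of their complement in $K'$ by a continuous partition of unity that is close in $L^1(\Lambda)$. Keep the rule that chooses each $x_t$ from the past. Since $M^0$ and $D^0$ have bounded densities, $P^0$, $M^0$ and $\Psi'(D^0)$ change arbitrarily little. Step 4 then applies as before.

### A.6 Proof of Theorem 4.2

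Let $\theta\in\Theta_C(P)$ be the value of $W$. Lemma 3.1 gives a balanced $W^0\in\mathcal B_{C'}(Z)$. For $\epsilon\in(0,1)$, the mixture $(1-\epsilon)W+\epsilon W^0$ is balanced and has a cap strictly below $c$. Its value tends to $\theta$ as $\epsilon\to0$.

Theorem 4.1 and honesty now give, for every $\varepsilon>0$,

$$
P^n\{I_n\cap[\theta-\varepsilon,\theta+\varepsilon]\ne\emptyset\}\ge1-\alpha-\varepsilon .
$$

Since $I_n$ is closed, letting $\varepsilon\downarrow0$ gives $P^n(\theta\in I_n)\ge1-\alpha$. A union bound at $J^-$ and $J^+$ gives the containment statement. Integration over $\theta$ gives the expected length. The last assertion is Theorem 3.2(b). ∎

The same argument shows that $\tilde P^n(\theta\in I_n)\ge1-\alpha$ for any regular $\tilde P$ and any $\theta\in\Theta_{C''}(\tilde P)$ with $C''<C$. The law $\tilde P$ need not satisfy (1).

### A.7 Proof of Theorem 4.3

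Consider the pairs $(\phi,X)$ with

$$
0\le\phi\le2,\qquad \mathbb E\phi=1,\qquad \mathrm{Var}\,\phi\le1/n,\qquad \gamma m_tX_{t-1}\le X_t\le c\phi .
$$

They form a convex, weakly compact subset of $L^2(P)^{T+1}$. As in A.3, Sion's theorem gives a pair in which $X$ is balanced and has the minimal value

$$
\theta=\sup_q\min_\phi\mathbb E[\phi\,\ell_q].
$$

For a given $q$, choose $\phi=1-z(\ell_q-\mathbb E\ell_q)$ with $z=\min\{1/(\sigma_q\sqrt n),1/R_q\}$. This shows that $\theta$ is at most the supremum in the theorem.

With $W^0$ as in A.6, let $(\phi_\epsilon,X_\epsilon)=(1-\epsilon)(\phi,X)+\epsilon(1,W^0)$. Its value $\theta_\epsilon$ decreases to $\theta$. We have $\epsilon\le\phi_\epsilon\le2$ and $X_\epsilon/\phi_\epsilon\le c-\epsilon(c-c')/2$.

Thus $X_\epsilon/\phi_\epsilon$ is balanced under the regular law $\phi_\epsilon P$, satisfies the link constraints, and has a cap strictly below $c$. By the observation after A.6, $(\phi_\epsilon P)^n(\inf I_n\le\theta_\epsilon)\ge1-\alpha$. The Cauchy–Schwarz inequality gives

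$$
(1-\alpha)^2\le(1+1/n)^n\,P^n(\inf I_n\le\theta_\epsilon).
$$

Let $\epsilon\downarrow0$. ∎

### A.8 Proof of Theorem 4.4

Let $\Theta$ be the set of values of balanced $W\in[0,c]$ with $\mathbb E\,\mathbb G((1-\gamma)W)\le\xi$. At every instance of the submodel it contains $J$, since we may take $W=\tau/(1-\gamma)$.

Apply Sion's theorem to

$$
\nu^\pi(q)+\mathbb E[W\delta_1(q)]+\frac{\lambda}{1-\gamma}\big\{\mathbb E\,\mathbb G((1-\gamma)W)-\xi\big\}.
$$

This function is convex and weakly lower semicontinuous in $W$, and affine in $(q,\lambda)$. Its minimum over $W$ is $\mathbb E\ell^-_{q,\lambda}$. Its supremum over $(q,\lambda)$ is the value of $W$ if $W$ is feasible, and $+\infty$ otherwise. Together with the symmetric argument, this gives $\Theta=[J^-,J^+]$. The proof in A.4 applies unchanged, because the certificates are Lipschitz in $q$ and continuous in $\lambda$.

For the lower bound, mix $W$ with $\tau/(1-\gamma)$ as in A.6. We may then assume that $W\le c'<c$ and $\mathbb E\,\mathbb G((1-\gamma)W)\le\xi'<\xi$. In the construction of A.5, equation (11) and Jensen's inequality give

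$$
\int\mathbb G\Big((1-\gamma)\frac{dD^0}{dM^0}\Big)dM^0=\sum_\omega p(\omega)\,\mathbb G\big((1-\gamma)w_1(\omega)\big)\le\xi'.
$$

The function $(y,z)\mapsto z\,\mathbb G((1-\gamma)y/z)$ is Lipschitz on the cone $0\le y\le cz$. The densities of both $(D^0,M^0)$ and $(D',M')$ lie in this cone. Moreover, $\|D'-D^0\|\le c\zeta$ and $\|M'-M^0\|\le2\zeta$. For small $\zeta$, the instances built in Step 4 therefore satisfy the discriminator constraint. The argument of A.6 completes the proof. ∎

### A.9 Proof of Theorem 6.1

Let $W\in\mathcal B_C(Z)$ be balanced with value $\theta$, and write $\epsilon_t=\delta_t(q^\pi)$. By (4), $\theta-J=\mathbb E\sum_tW_t\epsilon_t$. By (3) with $f=1$, $\mathbb E\sum_tW_t=1/(1-\gamma)$.

Fix $\eta>0$. Let $Y_0=0$, let $Y_t$ be the projection of $Y_{t-1}+\epsilon_t$ onto $[0,\eta]$, and put $A_t=[Y_{t-1}+\epsilon_t-\eta]_+$. Then

$$
\epsilon_t\le Y_t-Y_{t-1}+A_t,\qquad Y_t^2+2\eta A_t\le(Y_{t-1}+\epsilon_t)^2 .
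$$

By (1) and the Bellman equation, the $\epsilon_t$ are martingale differences. Summing expectations in the second inequality gives $2\eta\,\mathbb E\sum_tA_t\le T\sigma^2$.

Set $W_{T+1}=0$. Summation by parts and the link constraints give

$$
\sum_tW_t(Y_t-Y_{t-1})=\sum_tY_t(W_t-W_{t+1})\le\eta\sum_tW_t(1-\gamma m_{t+1}).
$$

Since $1-\gamma m\le(1-\gamma)+(1-m)$, the right side has mean at most $\eta(1+cT\beta)$. Using $W_t\le c$ and $(1-\gamma)cT=C$, we obtain

$$
(1-\gamma)(\theta-J)\le\eta(1-\gamma+C\beta)+\frac{C\sigma^2}{2\eta}.
$$

Minimize over $\eta$, and repeat the argument with $-\epsilon_t$. ∎
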